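# Trials, exceptions and the adaptive toolbox

Claude

*Autonomous unpublished manuscript*

**Abstract** Adapting a toolbox of heuristics is NP-hard for a process that is handed a complete description of its environment. Natural selection is handed no such description: it responds only to how well the toolboxes it produces perform. We ask how many toolboxes must be tried when each trial reveals just the exact ecological rationality of the toolbox tried. Suppose that there are $n$ events, and that some toolbox is known to choose a best action on all but $t$ combinations of them. Let $d(t)$ be the largest $d$ with $2^{d-1}-d\le t$. We prove that finding an optimal toolbox takes $\Theta(n^{d(t)})$ trials in the worst case. Here $t$ and the number of actions are fixed, there are at most $n$ situations, the output may consult at least $d(t)$ cues, and neither computation nor the size of trial toolboxes is limited. We also construct two-action environments with at most $n$ situations in which a short heuristic succeeds 99% of the time and is easy to find by inspection, yet beating chance takes $n^{\Omega(\log n/\log\log n)}$ trials. If situations arrive one at a time, however, linearly many trials per arrival suffice for a process with memory. No complexity conjecture is assumed.

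**Keywords** Ecological rationality · Adaptive toolbox · Natural selection · Query complexity · Evolvability

## 1 Introduction

A naturalist account of rationality must say how creatures like us could have come to be rational. Adaptive Toolbox theory answers that we carry a repertoire of simple heuristics, fitted to our environment by evolution and learning. Otworowska et al. (2018) proved that achieving this fit is NP-hard. Rich et al. (2021) showed that it remains so when a good toolbox is guaranteed to exist, and when the environment changes slowly.

These results cover evolution and learning alike, because they give the adapting process the whole environment as input. That generosity strengthens a hardness theorem, but it also conceals a difference between the two processes. A learner can see a situation and notice what would have worked in it. Selection among inherited toolboxes registers only that some do better than others. This raises a question that comes before the computational one: *how many toolboxes must be tried before their scores reveal a good one?*

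The answer turns on the number of *exceptions*, the combinations of events at which a toolbox does not choose a best action. If some toolbox has no exceptions, polynomially many trials suffice. Roughly speaking, each doubling of the number of exceptions multiplies the worst-case number of trials by the number of events.

To our knowledge this question has not been studied for toolboxes, although Otworowska et al. (2015) examined whether evolution alone could account for them. The closest rigorous work concerns Valiant's (2009) evolvability. Feldman (2008, 2011) proved that decision lists, and even conjunctions, are not evolvable under arbitrary distributions. The method of Gollakota et al. (2020) gives a $2^{\Omega(\sqrt n)}$ bound for learning noisy disjunctions from performance feedback (see Diakonikolas et al. 2025). Those lower bounds permit arbitrary test functions, but they rely on *imprecise* feedback. They do not apply to the exact scores of an environment small enough to write down, which is the setting of Rich et al. Our lower bounds hold for exact scores and small environments. Our upper bounds show that the error-free case, which is hard in Feldman's setting, becomes easy once cost may grow polynomially with the number of situations.

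Several of our techniques are borrowed. The inductive count of exceptions extends the support bound for null designs of Frankl and Pach (1983). Recovering an environment resembles sparse interpolation, where a logarithmic exponent is also familiar (Roth and Benedek 1991) and where recent fast methods assume that terms do not cancel (Erginbas et al. 2026). Our exponent depends only on the number of exceptions, however many situations there are. Other debts are noted where they arise.

### 1.1 Overview

Section 2 formalizes adaptation by trials. Section 3 states the results with proof sketches, and Sect. 4 discusses their scope. Complete proofs are in the Appendix.

## 2 Formalizing adaptation by trials

### 2.1 Computational-level theory

We use the objects of Rich et al. (2021). An *environment* $\Gamma=(E,S,A,D)$ has $n$ events $E$, a collection $S$ of $m$ situations, and $q\ge2$ actions $A$. Each situation $s$ has a *profile* $x\in\{0,1\}^n$, recording which events occur, and a set $D(s)\subseteq A$ of satisfactory actions. Situations may share a profile.

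**Definition 2.1** A *cue* says that a given event occurs, or that it does not. A *heuristic* is a possibly empty list of cue–action pairs with a default action. A *toolbox* is a possibly empty list of cue–heuristic pairs (the *selector*) with a default heuristic. In each list the first true cue decides, and the default applies if none is true. The *ecological rationality* $er(T)$ is the fraction of situations in which the toolbox $T$ chooses a satisfactory action.

A toolbox is *admissible* if it has at most $\#h$ heuristics, counted by position, each with at most $|h|$ cues. Here $\#h$ and $|h|$ are positive integers. An admissible toolbox consults at most
$$k=\#h-1+|h|$$
cues in any situation.

We change only the way in which the environment is accessed.

> **Toolbox Adaptation by Trials**
> *Input:* $E$, $A$, $m$, $\#h$ and $|h|$. The situations and their satisfactory actions are hidden.
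> *Trials:* The process may repeatedly name a toolbox $T$ and be told $er(T)$.
> *Output:* An admissible toolbox of maximum ecological rationality.

Trial toolboxes may have any size unless we say otherwise.

Let $N_a(x)$ be the number of situations with profile $x$ in which action $a$ is satisfactory.

**Definition 2.2** A profile $x$ is an *exception* for $T$ if $N_{T(x)}(x)<\max_aN_a(x)$. The *irregularity* of an environment is the least number of exceptions of any toolbox, admissible or not.

If some toolbox fails in at most $t$ situations, the irregularity is at most $t$. But a very noisy environment can also have irregularity zero, provided that its best policy is a toolbox.

For an integer $t\ge0$, define
$$d(t)=\max\{d\ge1:\ 2^{d-1}-d\le t\}.$$
Then $\log_2(t+1)<d(t)\le\log_2(t+1)+2$.

### 2.2 Illustration

Suppose that a berry is edible exactly when an odd number of three events occur. Each of the eight combinations arises once, and all other events stay constant. A toolbox that ignores any one of the three events scores exactly $1/2$. Getting two of them right earns nothing, so selection has no gradient to follow. An observer would see at once which three events vary.

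This environment has irregularity 1, and it hides an interaction of three events. Table 1 gives the largest interaction that can be hidden at each level of irregularity.

**Table 1** The exponent $d(t)$

| Irregularity $t$ | 0 | 1–3 | 4–10 | 11–25 | 26–56 | $10^6$ |
|---|---|---|---|---|---|---|
| $d(t)$ | 2 | 3 | 4 | 5 | 6 | 20 |

## 3 Query complexity analyses

### 3.1 Primer on query complexity

Query complexity counts requests for information and treats computation as free. Applied to fitness evaluations, it is also called black-box complexity (Droste et al. 2006). A process may be randomized, remember everything, and choose each trial in the light of earlier ones. A lower bound therefore covers every scheme of mutation, recombination and reproduction in which the environment acts only through $er$. In such a scheme, each toolbox that is ever evaluated counts as one trial.

Our upper bounds are deterministic. For the lower bounds, we say that a process *beats chance* on a family of environments if, in each of them, it outputs a toolbox with $er>1/2$ with probability at least $1/2$. That output may have any size. These families have two actions, exactly one of which is satisfactory in each situation.

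### 3.2 Results on the number of trials

We begin with what trials can achieve.

**Theorem 3.1** *Given a bound $t$ on the irregularity, $q(n+1)^{d(t)}+m(n+q)$ trials suffice to determine the ecological rationality of every toolbox.*

*Proof (sketch)* One trial measures the total advantage of one action over another on the situations that satisfy a conjunction of cues. Advantages may cancel. But if they cancel on all conjunctions of fewer than $d$ cues without vanishing altogether, every toolbox has at least $2^{d-1}-d$ exceptions. Some short conjunction therefore gives a signal. We narrow it down to one profile, subtract that profile, and repeat. ∎

The exponent is optimal for every $t$.

**Theorem 3.2** *Let $d=\min\{k,d(t)\}\le n$. There is a family of environments with $n$ events, $2^d$ situations and irregularity at most $t$, each having an admissible toolbox with $er>1/2$, on which beating chance requires at least*
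$$\frac{\binom nd}{(d+1)2^{d+4}}-1$$
*trials.*

*Proof (sketch)* Hide a parity of $d$ events at random positions, and flip each event at random. Short conjunctions then tend to miss one of the hidden events, and long conjunctions tend to match no situation. ∎

The scores of all admissible toolboxes can also be found with $q(n+1)^k$ trials (Lemma A.1). Hence, for fixed $q$ and $t$ and at most $n$ situations, the problem has query complexity
$$\Theta\big(n^{\min\{k,\,d(t)\}}\big).$$

Theorem 3.1 uses long heuristics as probes, whereas one might require every organism in the lineage to be frugal. This costs only a polynomial factor.

**Theorem 3.3** *Given a bound $t$ on the irregularity, $qm^2(n+1)^{d(t)+1}$ trials of admissible toolboxes suffice to determine the ecological rationality of every admissible toolbox. For $t=0$ and fixed $\#h\ge3$, $|h|\ge2$, finding an optimal admissible toolbox with probability at least $1/2$ requires $\Omega(n^3)$ admissible trials, even when $m=10$.*

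*Proof (sketch)* Frugal probes may be unable to isolate profiles. Instead we find the linear dependencies among conjunctions, of which at most $m$ are independent on the situations. A proposed dependency $f=0$ is tested by reweighting the environment by $f^2$, which creates no new exceptions. ∎

In Theorem 3.2 selection may forgo only a small benefit. It can also miss a very large one.

**Theorem 3.4** *For every $\varepsilon\in(0,1/2)$ there is a constant $c$ with the following property. For all integers $d\ge2$ and $n\ge cd^2$ there is a family of environments with $n$ events and at most $d^{cd}$ situations such that:*

1. *each has a heuristic with at most $cd^2$ cues and $er\ge1-\varepsilon$, computable in polynomial time from a description of the environment;*
2. *beating chance on the family requires at least $n^d/d^{cd}-1$ trials.*

*Proof (sketch)* Start from the rule "act if anything is unusual". Add a small fraction of further situations, weighted by Lagrange interpolation, so that advantages cancel on all short conjunctions. Limited independence keeps the environment small. Then hide it as in Theorem 3.2. ∎

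For large $n$, the choice $d=\lfloor\log_2 n/(c\log_2\log_2 n)\rfloor$ gives at most $n$ situations, $O(\log^2n)$ cues, and a lower bound of $n^{\Omega(\log n/\log\log n)}$ trials. Irregularity never exceeds $m$, so Theorem 3.1 shows that this exponent is optimal up to a factor $O(\log\log n)$. In terms of frugality, Theorem 3.4 gives exponent $\Omega(\sqrt k)$ for fixed $\varepsilon$, and this is optimal up to a constant factor.

**Theorem 3.5** *For every $\varepsilon\in(0,1/2)$ and every environment, $q(n+1)^{O(\sqrt k\log(1/\varepsilon))}$ admissible trials suffice to determine the ecological rationality of every admissible toolbox to within $\varepsilon$.*

*Proof (sketch)* The behavior of an admissible toolbox is approximated by polynomials of degree $O(\sqrt k\log(1/\varepsilon))$. ∎

Two corollaries identify favorable cases. In the first, the computation is tractable too.

**Corollary 3.1** *If the irregularity is zero and no size bounds are imposed, an optimal toolbox can be found with $q(n+1)^2+m(n+q)$ trials and in time polynomial in $n$, $m$ and $q$.*

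**Corollary 3.2** *Suppose that a process knows the scores of all toolboxes, that at most $b\ge1$ situations are then added or removed, and that it is told $b$ and the new $m$. Put $d=\lfloor\log_2b\rfloor$. Then $q(n+1)^d+b(n+q)$ trials determine all the new scores. For fixed $b\ge2$ and $k\ge d$, finding a new optimal admissible toolbox with probability at least $1/2$ requires $\Omega(n^d)$ trials in the worst case.*

## 4 Discussion

Toolbox adaptation faces an informational obstacle as well as a computational one, and each can occur without the other. The environments that Rich et al. obtain from Dominating Set have irregularity zero. Polynomially many trials reveal their scores, although optimizing in them is NP-hard. The environments of Theorem 3.4 are computationally easy, and yet their scores conceal the solution.

### 4.1 Objections

**The Precision Objection** *Real selection never measures performance exactly.*

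A noisy score whose distribution depends only on $er$ can be simulated from the exact score, so the lower bounds stand. For the upper bounds, note that scores are multiples of $1/m$. By Hoeffding's inequality, $O(m^2\log(2Q/\delta))$ independent random encounters per trial recover $Q$ scores exactly with probability $1-\delta$. This overhead is polynomial in the size of the environment. When $m$ is astronomical, Feldman's setting is the more appropriate one.

**The Designer Objection** *The processes behind the upper bounds keep records and plan experiments. Evolution does neither.*

This is correct, and we do not claim that blind mutation attains these bounds. They measure how much information performance feedback contains. They also limit the arguments available to a skeptic: where the upper bounds are polynomial, a superpolynomial lower bound on evolution must appeal to something beyond a lack of information.

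**The Contrivance Objection** *The hard environments depend on exact cancellation.*

They do, and we make no claim that natural environments resemble them. They show that the existence of an excellent frugal heuristic does not by itself explain how selection found it. A further premise is needed, and bounded irregularity is one premise that provably removes the informational obstacle.

### 4.2 Lessons

It matters which process is said to do the adapting. In Theorem 3.4, access to situations yields a nearly perfect heuristic in polynomial time. With access to scores alone, polynomially many trials cannot beat chance.

There is also something right in the intuition that slow change helps. Rich et al. proved that it does not remove NP-hardness. But if an environment of Theorem 3.4 is assembled one situation at a time, a process with memory keeps track of it with $n+4$ trials per step.

Two quantitative questions remain open. For constant accuracy with $m\le n$ and two actions, we have not closed the gap between the exponents $\log n/\log\log n$ and $\log n$. For admissible trials with $t>0$ and $k>d(t)$, our bounds on the exponent of $n$ differ by one.

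## A Appendix

We first set up notation and three lemmas, and then restate and prove each result.

Name one action $0$, and put $\mu_a=N_a-N_0$ and $\mu=(\mu_a)_{a\in A}$. Let $X$ be the set of profiles at which some $\mu_a$ is nonzero, so that $|X|\le m$. Write $\langle f,g\rangle=\sum_xf(x)g(x)$. Conjunctions of cues are identified with their indicator functions. A *monomial* is a conjunction of positive cues, the empty monomial being $1$. We have
$$m\cdot er(T)=\sum_xN_0(x)+\sum_a\langle\mu_a,[T=a]\rangle.\tag{1}$$
One *baseline* trial of the constant action $0$ gives the first term.

**Lemma A.1** *After the baseline trial, one trial gives $\langle\mu_a,C\rangle$ for any action $a$ and conjunction $C$. The trial can be admissible if $C$ has at most $k$ cues. These values, for monomials of degree at most $k$, determine the scores of all admissible toolboxes.*

*Proof* Try the heuristic that tests the negation of each cue of $C$, takes action $0$ if one holds, and otherwise takes $a$. Then apply (1). To make the trial admissible, move up to $\#h-1$ of the tests into the selector, each leading to the constant heuristic $0$. For admissible $T$, the function $[T=a]$ is a sum of conjunctions of at most $k$ cues, hence a polynomial of degree at most $k$. ∎

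A real function on $\{0,1\}^n$ is *$d$-flat* if it is orthogonal to all polynomials of degree less than $d$. A family $\rho=(\rho_a)_{a\in A}$ of real functions with $\rho_0=0$ is $d$-flat if all its members are. An exception for $T$ relative to $\rho$ is a profile with $\rho_{T(x)}(x)<\max_a\rho_a(x)$. For $\rho=\mu$ this agrees with Definition 2.2.

**Lemma A.2** *Let $d\ge1$.*

1. *A nonzero $d$-flat function is positive at no fewer than $2^{d-1}$ points and negative at no fewer than $2^{d-1}$ points.*
2. *Relative to a nonzero $d$-flat family, every constant action has at least $2^{d-1}$ exceptions, every heuristic at least $2^{d-1}-1$, and every toolbox at least $2^{d-1}-d$.*

*Proof* Part 1 is the classical bound for null designs. For $d=1$ the function $\psi$ sums to zero, so it takes both signs. For $d\ge2$, two points of its support differ in some coordinate $i$. The functions $x_i\psi$ and $(1-x_i)\psi$ are nonzero and $(d-1)$-flat, and their supports are disjoint. Induction gives the claim.

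For part 2, first consider a constant action $a$. Since $\rho_0=0$ and $\rho\ne0$, some $\rho_a-\rho_{a'}$ is nonzero. Its negative points are exceptions, and part 1 applies.

The other two bounds are trivial for $d=1$. For heuristics we use induction on the number of cues, for all $d$ at once. A heuristic without cues is constant. Otherwise let $C$ be its first cue and let $d\ge2$. Its exceptions are those of its first action relative to $C\rho$, together with those of the remaining heuristic relative to $(1-C)\rho$. If one of these two families is zero, the other is $\rho$, and the constant case or the induction hypothesis applies. If neither is zero, both are $(d-1)$-flat, which gives at least $2^{d-2}+(2^{d-2}-1)=2^{d-1}-1$ exceptions.

For toolboxes we use induction on the length of the selector. An empty selector leaves a heuristic. Otherwise split $\rho$ along the first cue of the selector. If one part is zero, the bound for heuristics or the induction hypothesis applies. If neither is zero, there are at least
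$$(2^{d-2}-1)+\big(2^{d-2}-(d-1)\big)=2^{d-1}-d$$
exceptions. ∎

Multiplying $\mu$ by a nonnegative function creates no exceptions. Lemma A.2 with $d=d(t)+1$ therefore gives:

> **(★)** Suppose that the irregularity is at most $t$ and that $\omega$ is a nonnegative function. If $\langle\omega\mu_a,u\rangle=0$ for all actions $a$ and all monomials $u$ of degree at most $d(t)$, then $\omega$ vanishes on $X$.

For the lower bounds, a *core* is an environment with $\ell$ events and actions $0$ and $1$, exactly one of which is satisfactory in each situation. An *embedding* into $n\ge\ell$ events consists of an injection $\pi$ from the core's events to the $n$ events, and a profile $z\in\{0,1\}^n$. It replaces each core profile $y$ by the profile obtained from $z$ by flipping the coordinates $\pi(i)$ with $y_i=1$. Choosing positions and flips in this way is familiar from the pattern matrix method (Sherstov 2011).

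**Lemma A.3** *Let a core have $m$ situations, and let $N_1-N_0$ be $d$-flat, where $1\le d\le\ell$. If a process beats chance on all its embeddings using at most $Q$ trials, then*
$$Q+1\ge\frac{\binom nd}{16(d+1)\,m\binom\ell d}.$$

*Proof* Choose $\pi$ and $z$ uniformly and independently. Let $C$ be a fixed conjunction of cues on $j$ distinct events. For $\langle\mu_1,C\rangle\ne0$, two things must happen.

First, by flatness, at least $d$ of these events must lie in the image of $\pi$. This has probability at most $\binom jd\binom\ell d/\binom nd$. Second, some situation must satisfy $C$. Given $\pi$, each situation has a uniformly random profile, so this has conditional probability at most $m2^{-j}$.

Now fix a toolbox $T$, and remove all tests whose outcomes are determined by earlier tests, together with the branches that cannot be reached. Each leaf at depth $j$ then corresponds to a conjunction on $j$ distinct events. At most $j+1$ heuristics start at depth at most $j$, and each has at most two leaves at any one depth. So there are at most $2(j+1)$ leaves at depth $j$.

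Flatness gives the constant action $0$ score $1/2$. By (1) and a union bound over the leaves,
$$\Pr[er(T)\ne\tfrac12]\le m\frac{\binom\ell d}{\binom nd}\sum_{j\ge0}2(j+1)\binom jd2^{-j}=8(d+1)\,m\frac{\binom\ell d}{\binom nd}=:\delta.$$
The equality uses $(j+1)\binom jd=(d+1)\binom{j+1}{d+1}$ and $\sum_{i\ge0}\binom i{d+1}2^{-i}=2$.

Fix the random choices of the process, and run it with every trial answered by $1/2$. Including its output, it names at most $Q+1$ toolboxes, none of which depends on the embedding. With probability at least $1-(Q+1)\delta$, they all really score $1/2$. In that case the real run is this run, and it fails. Averaging over the random choices gives $(Q+1)\delta\ge1/2$. ∎

**Theorem 3.1** *Given a bound $t$ on the irregularity, $q(n+1)^{d(t)}+m(n+q)$ trials determine all scores.*

*Proof* Obtain the baseline, and obtain $\langle\mu_a,u\rangle$ for every $a\ne0$ and every monomial $u$ of degree at most $d(t)$. This takes at most $q(n+1)^{d(t)}$ trials.

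Maintain a set $Y\subseteq X$, initially empty, on which $\mu$ is known. Let $\rho=[x\notin Y]\,\mu$. Any value $\langle\rho_a,C\rangle$ follows from $\langle\mu_a,C\rangle$ by subtracting known terms. In particular, we know $\langle\rho_a,u\rangle$ for all the monomials above without further trials. If these values all vanish, then $Y=X$ by (★), and (1) gives every score.

Otherwise start with a monomial $C$ for which $\langle\rho_a,C\rangle\ne0$. For an event $i$ not occurring in $C$,
$$\langle\rho_a,C\rangle=\langle\rho_a,Cx_i\rangle+\langle\rho_a,C(1-x_i)\rangle.$$
One trial thus identifies an extension of $C$ with a nonzero value. After at most $n$ trials, $C$ specifies a single profile, which lies in $X\setminus Y$. Fewer than $q$ further trials give $\mu$ at that profile, and we add it to $Y$. This happens at most $m$ times. ∎

**Theorem 3.2** *For $d=\min\{k,d(t)\}\le n$, beating chance can require $\binom nd/((d+1)2^{d+4})-1$ trials, with $2^d$ situations, irregularity at most $t$, and an admissible toolbox scoring above $1/2$.*

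*Proof* Take the *parity core*. It has $\ell=d$ events, each $y\in\{0,1\}^d$ occurs once, and the satisfactory action is $\sum_iy_i\bmod2$. Its function $N_1-N_0$ is $d$-flat, so Lemma A.3 gives the bound on its embeddings. Taking action $1$ on a single odd profile and $0$ elsewhere scores $1/2+2^{-d}$. As in Lemma A.1, an admissible toolbox does this.

To bound the irregularity, let the selector test $y_1,\dots,y_{d-1}$. Let its $j$th heuristic test $y_{j+1},\dots,y_d$, and let its default heuristic test $y_d$. In each of these $d$ heuristics, the last two leaves contain one core profile each, and we label them correctly. Every other leaf leaves $y_d$ free, so half of its profiles are exceptions. There are $(2^d-2d)/2=2^{d-1}-d$ exceptions in all. This expression is nondecreasing in $d$, so it is at most $t$. Embeddings carry cues to cues and preserve this count. ∎

**Theorem 3.3** *Given a bound $t$ on the irregularity, $qm^2(n+1)^{d(t)+1}$ admissible trials determine all admissible scores. For $t=0$, $m=10$ and fixed $\#h\ge3$, $|h|\ge2$, optimizing with probability at least $1/2$ requires $\Omega(n^3)$ admissible trials.*

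*Proof* Put $d=d(t)$. To *measure* a monomial $u$ is to obtain $\langle\mu_a,u\rangle$ for all $a$. By Lemma A.1, it suffices to determine these values for all monomials of degree at most $k$. If $k\le d+1$, measure them all.

Otherwise put $e=\lfloor(k-d)/2\rfloor$, so that $2e+d\le k\le2e+d+1$. Measure all monomials of degree at most $d$. If every value is zero, then $X$ is empty by (★), and we are done.

If not, we grow a set $B$ of monomials that are linearly independent as functions on $X$, starting from $B=\{1\}$. Thus $|B|\le m$ throughout. This follows Möller and Buchberger (1982), except that $X$ is unknown.

There are $e$ stages. In each, consider one by one the candidates $\gamma=x_i\beta$, where $i$ is an event and $\beta$ was in $B$ at the start of the stage. All candidates have degree at most $e$. For each, consider the following linear system in unknowns $(\lambda_\beta)_{\beta\in B}$, where $f=\gamma-\sum_{\beta\in B}\lambda_\beta\beta$:
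$$\langle\mu_a,f\beta'u\rangle=0\qquad\text{for all }a,\ \text{all }\beta'\in B\cup\{\gamma\},\ \text{and all monomials }u\text{ with }\deg u\le d.\tag{2}$$
Its coefficients are obtained by measuring monomials of degree at most $2e+d\le k$.

If $f$ vanishes on $X$, then (2) holds. Conversely, $f$ is a linear combination of the $\beta'$, so (2) implies $\langle f^2\mu_a,u\rangle=0$ for all such $a$ and $u$. By (★), $f$ then vanishes on $X$. Hence (2) is solvable exactly when $\gamma$ lies in the span of $B$ on $X$, and any solution supplies the coefficients. If there is no solution, add $\gamma$ to $B$.

After stage $j$, every monomial of degree at most $j$ equals a known combination of members of $B$ on $X$. To see this for a nonconstant monomial, write it as $x_iu$, expand $u$ by induction, and note that each resulting $x_i\beta$ was a candidate in stage $j$.

Finally, measure $\beta\beta'v$ for all $\beta,\beta'\in B$ and all monomials $v$ of degree at most $k-2e$. Every monomial of degree at most $k$ factors as $u_1u_2v$ with $\deg u_1,\deg u_2\le e$ and $\deg v\le k-2e$. Expanding $u_1$ and $u_2$ in $B$ gives its values.

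Since $1\in B$ and $\gamma^2=\gamma$, every monomial ever measured has the form $\beta\beta'v$, with $\beta,\beta'$ in the final $B$ and $\deg v\le d+1$. Measuring each once takes at most $1+(q-1)m^2(n+1)^{d+1}$ trials, including the baseline.

For the lower bound, take the parity core with three events. The toolbox built in the previous proof is admissible and has a single exception $y^*$, at which it takes some action $a^*$. Add two situations with profile $y^*$ in which only $a^*$ is satisfactory. That toolbox now has no exceptions. Embed this environment with $\pi$ uniformly random, choosing $z$ so that $y^*$ becomes the all-zero profile $\mathbf0$.

A toolbox $T$ that omits one of the three hidden events succeeds in exactly four parity situations, so it scores $(4+2[T(\mathbf0)=a^*])/10$. An optimal admissible toolbox has no exceptions. It therefore succeeds in seven parity situations, and must mention all three events. A fixed admissible toolbox mentions at most $K=\#h(|h|+1)$ events, so it mentions all three with probability at most $\binom K3/\binom n3$.

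Repeat the last paragraph of the proof of Lemma A.3, now answering each trial by $(4+2[T(\mathbf0)=a^*])/10$. This gives $Q+1\ge\binom n3/\big(2\binom K3\big)$. ∎

**Theorem 3.4** *For $\varepsilon\in(0,1/2)$ there is a $c$ such that, for $d\ge2$ and $n\ge cd^2$, beating chance can require $n^d/d^{cd}-1$ trials with at most $d^{cd}$ situations, although a heuristic with at most $cd^2$ cues and $er\ge1-\varepsilon$ is computable in polynomial time from the environment.*

*Proof* The square-root phenomenon behind the construction is due to Linial and Nisan (1990). Interpolating at squares follows Kahn et al. (1996) and Špalek (2008). We need in addition integer weights with a small total.

*Weights.* Put $J=\lceil2/\varepsilon\rceil$, $R=\lceil4/\varepsilon\rceil+1$ and $r=d-1$. Take the nodes $w_0=1$ and $w_i=Ri^2$ for $1\le i\le r$. By Lagrange interpolation, every real polynomial $P$ of degree less than $d$ satisfies
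$$P(0)=\sum_{i=0}^r\lambda_iP(w_i),\qquad\lambda_i=\prod_{j\ne i}\frac{w_j}{w_j-w_i}.\tag{3}$$
Multiplying out gives
$$\lambda_0=\prod_{j=1}^r\frac{Rj^2}{Rj^2-1}>1,\qquad|\lambda_i|=\frac1{Ri^2-1}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac2{(R-1)i^2}\quad(i\ge1).$$
Thus $\sum_{i\ge1}|\lambda_i|<4/(R-1)\le\varepsilon$. Taking $P=1$ in (3) shows that $\lambda_0\le1+\varepsilon$. For $M=(2r)!\prod_{j=1}^r(Rj^2-1)$, every $M\lambda_i$ is an integer.

*The core.* Choose a prime $p$ with $JRd^2\le p\le2JRd^2$, and index $\ell=p$ events by $\mathbb F_p$. For each of the $p^d$ polynomials $\varphi$ over $\mathbb F_p$ of degree less than $d$, and each $0\le i\le r$, define a profile $y^{\varphi,i}$ by
$$y^{\varphi,i}_j=1\iff\varphi(j)\in\{0,\dots,Jw_i-1\}.$$
For uniformly random $\varphi$, any $d$ of its values are independent and uniform (Joffe 1974). So any $d$ coordinates of $y^{\varphi,i}$ are independent, each with mean $Jw_i/p$.

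The core consists of:

- $Mp^d$ situations with the all-zero profile and satisfactory action $0$;
- for each $\varphi$ and $i$, $M|\lambda_i|$ situations with profile $y^{\varphi,i}$, whose satisfactory action is $1$ if $\lambda_i>0$ and $0$ otherwise.

For a monomial $u$ of degree $s<d$, apply (3) to $P(w)=(Jw/p)^s$. This gives
$$\langle N_1-N_0,u\rangle=Mp^d\Big(\sum_i\lambda_iP(w_i)-P(0)\Big)=0.$$
Hence $N_1-N_0$ is $d$-flat. Moreover $2Mp^d\le m\le3Mp^d$ and $M\le(2d)^{2d}(Rd^2)^d$, so $m\le d^{O(d)}$, with a constant depending only on $\varepsilon$.

*A good heuristic.* Take action $1$ if any core event occurs, and $0$ otherwise. This is correct on the first group of situations. The situations with $i\ge1$ number at most $\varepsilon Mp^d\le\varepsilon m/2$. Among those with $i=0$, the number of events that occur has mean $J$ and variance at most $J$. By Chebyshev's inequality, it is zero in a fraction at most $1/J\le\varepsilon/2$ of them. The heuristic is correct on all the others with $i=0$, so $er\ge1-\varepsilon$.

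In any embedding, more than half of the situations with satisfactory action $0$ have profile $z$. So $z$ can be read off from the environment. List the events on which some situation differs from $z$; there are at most $p$. Take action $1$ if one of them differs from $z$, and $0$ otherwise. This reproduces the heuristic above on every situation.

*Trials.* Since $\binom nd/\binom pd\ge(n/p)^d$ for $n\ge p$, Lemma A.3 gives
$$Q+1\ge\frac{n^d}{16(d+1)\,m\,p^d}.$$
The denominator is $d^{O(d)}$. A sufficiently large $c\ge2JR$ gives all the claims. ∎

**Theorem 3.5** *For $\varepsilon\in(0,1/2)$, $q(n+1)^{O(\sqrt k\log(1/\varepsilon))}$ admissible trials determine all admissible scores to within $\varepsilon$.*

*Proof* We use two results on quantum algorithms, solely to obtain approximating polynomials. The position of the minimum of $N$ distinct table entries can be found with probability at least $1/2$ using $O(\sqrt N)$ quantum queries (Dürr and Høyer 1996). The probability of any given output of an algorithm making $L$ quantum queries to $x\in\{0,1\}^n$ is a polynomial in $x$ of degree at most $2L$ (Beals et al. 2001).

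Treat the default of a list as a final cue that is always true, so that the list has $N\le k+1$ cues. Give position $j$ the value $j$ if its cue holds, and $N+j$ otherwise. The minimum marks the first true cue. Keeping the best of $\lceil\log_2(2/\varepsilon)\rceil$ runs finds it with error probability at most $\varepsilon/2$. Apply this to the selector of an admissible $T$, and then to the heuristic selected.

The probabilities $P_a(x)$ of the resulting actions are polynomials of degree at most some $\Delta=O(\sqrt k\log(1/\varepsilon))$. They are nonnegative, they sum to $1$, and $P_{T(x)}(x)\ge1-\varepsilon$. Hence
$$\frac1m\sum_{x,a}N_a(x)P_a(x)=\frac1m\Big(\sum_xN_0(x)+\sum_a\langle\mu_a,P_a\rangle\Big)$$
is within $\varepsilon$ of $er(T)$. If $\Delta\le k$, measuring all monomials of degree at most $\Delta$ determines this quantity for every admissible $T$. If $\Delta>k$, use Lemma A.1 directly. ∎

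**Corollary 3.1** *With irregularity zero and no size bounds, an optimal toolbox can be found in polynomial time with $q(n+1)^2+m(n+q)$ trials.*

*Proof* For $t=0$, the procedure of Theorem 3.1 runs in polynomial time and recovers $X$ and $\mu$. It remains to find a toolbox without exceptions, which we do by the greedy method of Rivest (1987) and Ehrenfeucht and Haussler (1989). Say that a rule *fits* $Y\subseteq X$ if it has no exception in $Y$.

To fit a heuristic to $Y$, stop if a constant action fits $Y$, and make that action the default. Otherwise seek a cue that holds on a nonempty part of $Y$, and an action that fits that part. Append the pair, delete the part, and repeat. If some heuristic fits $Y$ and no constant does, then its first cue that holds anywhere in $Y$ supplies such a step. That heuristic also fits every subset of $Y$. So the procedure succeeds, within $m$ steps, exactly when some heuristic fits.

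To fit a toolbox to $X$, run the same procedure with heuristics in place of constant actions, using the procedure just given to find them. The same argument proves it correct. ∎

**Corollary 3.2** *After at most $b$ situations are added or removed, $q(n+1)^d+b(n+q)$ trials update all scores, where $d=\lfloor\log_2b\rfloor$. For fixed $b\ge2$ and $k\ge d$, re-optimizing with probability at least $1/2$ can require $\Omega(n^d)$ trials.*

*Proof* The old scores determine the old $\mu$, by Lemma A.1. Run the procedure of Theorem 3.1 on the difference between the new and the old $\mu$, using monomials of degree at most $d$. This difference is supported on at most $b<2^{d+1}$ profiles, and so is every remainder $\rho$. By part 1 of Lemma A.2, a $(d+1)$-flat remainder must be zero. This replaces (★), and at most $b$ profiles need to be found.

For the lower bound, start from two situations with the same profile and opposite satisfactory actions. Every toolbox succeeds in exactly one of them. Add the $2^d\le b$ situations of an embedded parity core. Scores in the new environment and scores in the embedded core determine each other. Since $k\ge d$, an optimal admissible toolbox scores above $1/2$ on the embedded core. Lemma A.3 now applies. ∎
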